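# Distributed Learning with Functional Data Observed on Machine-Dependent Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ curves are stored on $M$ machines, and that each machine records its curves on its own grid of $m$ points. We determine the mini-max rate of functional linear regression, for the best choice of grids, jointly in $N$, $M$ and $m$. The covariance is unknown, and the upper and lower bounds match without logarithmic factors. Under a source condition the rate has four terms. Two of them decrease with $M$, through the number $Mm$ of observed locations and the number $Mm^2$ of jointly observed pairs. For covariances comparable to a Sobolev kernel, we also find the sharp rate with measurement error and prove that randomizing the grids improves the $M$-dependent terms polynomially. One round of communication attains all these rates. Averaging local estimators does not: for fixed $m$ it is never uniformly consistent, whatever the local estimators, the grids and the number of machines.

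## 1. Introduction

In functional linear regression, a scalar response depends on a random function $X$ on $\Omega=[0,1]^d$ through
$$Y=\langle X,\beta_0\rangle+\epsilon,\qquad \langle X,\beta_0\rangle=\int_\Omega X(t)\beta_0(t)\,dt .$$
We consider $N=Mn$ independent copies of $(X,Y)$, divided equally among $M$ machines. Machine $j$ has a grid $\mathbf t_j=(t_{j1},\dots,t_{jm})\in\Omega^m$, in which points may repeat. For each of its $n$ curves it stores $Y$ and the readings
$$W_k=X(t_{jk})+\tau Z_k,\qquad 1\le k\le m .$$
Here $0\le\tau\le1$, and the errors $Z_k$ are standard normal and independent of each other and of everything else.

Liu and Shi [10] study $d=1$ and $\tau=0$ with one grid shared by all machines. They prove that an average of local spectral estimators attains the rate for fully observed curves when $m$ is large enough and $M$ is small enough. Their lower bound involves neither $m$ nor $M$. At the other extreme, Yan and Yao [16] determine the rate when every curve has its own random grid and the measurement error has constant order.

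Distributed data often lie between these extremes, since a grid belongs to an instrument or a study site. The number of machines is then a statistical resource, and this paper determines its value. Let $a$ be the smoothness of the covariate, $\theta$ the source exponent and $p$ the capacity exponent. For exact readings on the best deterministic grids, the mini-max squared Sobolev error has order $\lambda_*^{2\theta}$ and the prediction error has order $\lambda_*^{1+2\theta}$, where
$$\lambda_*=N^{-\frac1{1+2\theta+p}}+(Nm^{2a})^{-\frac1{2+2\theta}}+(Mm)^{-\frac{2a}{1+2\theta}}+(Mm^2)^{-\frac a{1+\theta}} .\tag{1.1}$$

The last two terms come from the normal equation
$$\mathbb E[X(t)Y]=\int_\Omega \mathbb E[X(t)X(t')]\,\beta_0(t')\,dt' .$$
The covariance at $(t,t')$ is visible only if a single grid contains both points. Our algorithms resolve $t$ coarsely and $t'$ finely, and share the resulting rectangle of pairs among the machines. Our lower bounds hide a change of slope in the pairs that no machine sees. The same ideas give a second sharp theory for nondegenerate covariances and show that averaging must be abandoned.

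Section 2 contains notation and the algorithms. Section 3 states the results, and Section 4 relates them to earlier work. The proofs occupy Section 5 and the Appendix.

## 2. Preliminaries

### 2.1 Basic Notations

Fix $a,b>1/2$ and put $s=a+b$ and $p=1/(2s)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, the exponents and the constants in the assumptions. They never depend on $N,M,m,\tau$.

For a finite signed measure $\mu$ we write $\langle f,\mu\rangle=\int f\,d\mu$, and we identify a function $h$ with the measure $h\,dt$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$.

### 2.2 Sobolev Spaces

Smoothness is counted per dimension. For $\nu\ge0$, let $H^\nu$ be the restriction of $W^{\nu d,2}(\mathbb R^d)$ to $\Omega$, with the quotient norm $\|\cdot\|_\nu$. The dual norm $\|\mu\|_{-\nu}$ is the norm of the zero extension of $\mu$ in $W^{-\nu d,2}(\mathbb R^d)$.

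Two standard facts will be used [7]. The embedding $H^\nu\to L^2$ has singular values $O(i^{-\nu})$. For $\nu>1/2$, the space $H^\nu$ embeds in the continuous functions, so $\|\mu\|_{-\nu}$ is at most a constant times the total variation of $\mu$. The Appendix also proves
$$\|f\|_\nu\lesssim\|f\|_{-a}^{(b-\nu)/s}\,\|f\|_b^{(a+\nu)/s},\qquad -a\le\nu\le b .\tag{2.1}$$

The inner product $(\cdot,\cdot)$ of $H^b$ may be any equivalent one that is invariant under the reflection $t_1\mapsto1-t_1$. The unanchored inner product of [10] is an example. The integral operator $\mathcal K$ of its reproducing kernel satisfies $(\mathcal Kh,f)=\langle f,h\rangle$ and $\|\mathcal Kh\|_b=\|h\|_{-b}$.

### 2.3 Finite Differences

Let $L=\lfloor ad\rfloor+1$ and fix $j_0$ with $2^{j_0}\ge L$. For $j\ge j_0$ put $G_j=2^{-j}\mathbb Z^d\cap\Omega$ and $D_j=2^{jd}$. Let $\Lambda_{j_0}=\{\delta_y:y\in G_{j_0}\}$. For $j>j_0$, let $\Lambda_j$ consist of the measures
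$$D_j^{a-1/2}\sum_{i=0}^L(-1)^i\binom Li\,\delta_{y+i2^{-j}\mathbf e}$$
that are supported in $G_j$, where $\mathbf e$ is a coordinate vector. Then $|\Lambda_j|\asymp D_j$.

**Lemma 1.** *There are linear operators*
$$S_jf=\sum_{y\in G_j}f(y)\,\ell_{j,y}=\sum_{i\le j}\sum_{\mu\in\Lambda_i}\langle f,\mu\rangle\,e_\mu$$
*with the following properties.*

1. *The $\ell_{j,y}$ are uniformly bounded and supported within distance $O(2^{-j})$ of $y$. Also $\|e_\mu\|_{L^1}\lesssim D_j^{-a-1/2}$ for $\mu\in\Lambda_j$.*
2. *For finite sums over any levels, $\|\sum c_\mu\mu\|_{-a}\lesssim|c|$ and $\|\sum c_\mu e_\mu\|_a\lesssim|c|$.*
3. *$\|f-S_jf\|_0\lesssim D_j^{-a}\|f\|_a$.*

### 2.4 Distributed Algorithms

Assume $m\ge m_0:=8(L+1)|G_{j_0}|$ and put $m'=\lfloor m/(4L+4)\rfloor$. A *block* is a set of at most $m'$ of the measures above, so $m/4$ readings suffice to evaluate it. In both algorithms each machine sends one message, the sample second-moment matrix of $(W_1,\dots,W_m,Y)$. Unused grid points are placed arbitrarily.

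**Algorithm I** (for $\tau=0$, with integers $0\le I\le I'$ and parameters $\lambda,R_1>0$).

Let $J$ be the largest level with $|G_J|\le m/2$, so that $D_J\asymp m$. For $i\ge1$, split $\Lambda_{J+i}$ into $O(2^{id})$ blocks, said to have *depth* $i$. Add a symbol $0$ of depth zero, and define
$$x_0=\mathcal KS_JX,\qquad x_B=\sum_{\mu\in B}\langle X,\mu\rangle\,\mathcal Ke_\mu .$$
The sum of the $x_B$ of depth at most $i$ is $\mathcal KS_{J+i}X$.

Every grid contains $G_J$. For each ordered pair $(B,B')\ne(0,0)$ with depths $i\le I$ and $i'\le I'$, reserve a separate group of
$$M_{ii'}=\big\lceil c_0M\,2^{-(a+1/2)(i+i')d}\big\rceil$$
machines, and add the supports of $B$ and $B'$ to their grids. Since $a>1/2$, this uses $O(c_0M+2^{(I+I')d})$ machines. For a small constant $c_0$, the allocation is therefore possible whenever
$$I'=0\qquad\text{or}\qquad 2^{(I+I')d}\le c_0M .\tag{2.2}$$

Let $\mathrm{Av}_{BB'}$ denote the average over the curves of the group $(B,B')$, and let $\mathrm{Av}_{00}$ average over all $N$ curves. Set
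$$\hat g=\sum_B\mathrm{Av}_{B0}[Yx_B],\qquad \hat{\mathcal T}f=\sum_{B,B'}\mathrm{Av}_{BB'}\big[(x_{B'},f)\,x_B\big].$$
The estimator is a Tikhonov solution whose parameter is increased if necessary:
$$(\hat{\mathcal T}+\lambda')\hat\beta=\hat g,\qquad\|\hat\beta\|_b\le R_1,\qquad\lambda'\ge\lambda,\qquad(\lambda'-\lambda)(R_1-\|\hat\beta\|_b)=0 .\tag{2.3}$$
To see that a solution exists, let $\Pi$ be the projection onto the ball of radius $R_1$. Apply Brouwer's theorem to $f\mapsto\Pi(f+\hat g-(\hat{\mathcal T}+\lambda)f)$ in the finite-dimensional span of $\hat g$ and the range of $\hat{\mathcal T}$.

**Algorithm II** (for any $\tau$, with a level $J$ and a radius $R$).

Put $D=D_J$ and $\Lambda=\bigcup_{j\le J}\Lambda_j$, and assume $|\Lambda|\le Mm'$. Split $\Lambda$ into $r_1=\lceil|\Lambda|/m'\rceil$ blocks $B_u$, and let $r_2=\lfloor M/r_1\rfloor$. Let $J'$ be the largest level with $2|G_{J'}|\le r_2m'$. Then
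$$l:=D_{J'}\asymp r_2m\asymp\min\{Mm,\;Mm^2/D\}.\tag{2.4}$$

The fixed and the randomized versions use, respectively, the quadratures
$$\mathcal Qf=S_{J'}f\qquad\text{and}\qquad\mathcal Qf=S_{J'}f+l^{-1}\sum_z(f-S_{J'}f)(z)\,\delta_z .$$
In the second, one point $z$ is drawn uniformly and independently in each dyadic cube of level $J'$. In both cases $\mathcal Qf=\sum_yf(y)\pi_y$, with at most $r_2m'$ nodes $y$ and measures $\pi_y$ of total variation $O(1/l)$. Split the nodes into $r_2$ sets $V_v$ of size at most $m'$.

Machine $(u,v)$ measures each $\mu\in B_u$ a total of $\max\{1,\lfloor m'/|\Lambda|\rfloor\}$ times per curve. Call the mean result $U_\mu$. The machine also takes a separate reading $W(y)$ at each $y\in V_v$. For $\mu\in B_u$ put
$$\hat g_\mu=\frac1{r_2}\sum_v\mathrm{Av}_{uv}[U_\mu Y],\qquad\hat A_\mu=\sum_v\mathrm{Av}_{uv}\Big[U_\mu\sum_{y\in V_v}W(y)\pi_y\Big],$$
where $\mathrm{Av}_{uv}$ averages over that machine. With $\hat Af=(\langle f,\hat A_\mu\rangle)_{\mu\in\Lambda}$, the estimator minimizes $|\hat g-\hat Af|$ over $\|f\|_b\le R$.

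## 3. Main Results

### 3.1 Assumptions

**Assumption 1** (noise). $\epsilon$ is independent of $X$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le\sigma^2$.

**Assumption 2** (covariate). $X$ is centered and continuous. For every finite signed measure $\mu$,
$$\mathbb E\langle X,\mu\rangle^2\le\kappa\|\mu\|_{-a}^2,\qquad\mathbb E\langle X,\mu\rangle^4\le\rho\big(\mathbb E\langle X,\mu\rangle^2\big)^2 .$$

Write $(C\mu)(t)=\mathbb E[X(t)\langle X,\mu\rangle]$. By duality, $\|C\mu\|_a\le\kappa\|\mu\|_{-a}$. The excess prediction risk is $\mathcal E(\beta)=\langle C(\beta-\beta_0),\beta-\beta_0\rangle$.

Put $x=\mathcal KX$ and $\mathcal T=\mathbb E[x\otimes x]$, an operator on $H^b$. It satisfies $(\mathcal Tf,f)\le\kappa\|f\|_{-a}^2$. The embedding $H^b\to L^2\to H^{-a}$ has singular values $O(i^{-s})$, so
$$\lambda_i(\mathcal T)\lesssim i^{-1/p},\qquad\operatorname{Tr}\big(\mathcal T(\mathcal T+\lambda)^{-1}\big)\lesssim\lambda^{-p}.\tag{3.1}$$

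**Assumption 3** (slope). $\beta_0=\mathcal T^\theta g_0$, with $\|g_0\|_b\le R$ and $0\le\theta\le1/2$. For $\theta=0$ this means $\|\beta_0\|_b\le R$.

**Assumption 4** (ellipticity). $\mathbb E\langle X,f\rangle^2\ge\kappa^{-1}\|f\|_{-a}^2$ for all $f\in L^2$.

Let $\mathcal P_\theta$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_{\rm ell}$ consist of the laws in $\mathcal P_0$ that also satisfy Assumption 4. Its rates will be
$$\mathcal R_{\rm fix}=\mathcal R_0+(Mm)^{-2a}+(Mm^2)^{-\frac{2as}{s+a}},$$
$$\mathcal R_{\rm ran}=\mathcal R_0+(Mm)^{-\frac{2s(2a+1)}{2s+1}}+(Mm^2)^{-\frac{s(2a+1)}{s+a+1}},$$
where
$$\mathcal R_0=N^{-\frac{2s}{2s+1}}+(Nm)^{-\frac s{s+1}}+\Big(\frac{\tau^2}{Nm}\Big)^{\frac{2s}{2s+2a+1}} .$$

*Fixed grids* are deterministic. *Random grids* may have any joint law, but are independent of the curves and errors. The risk then includes the expectation over the grids.

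### 3.2 Mini-max Lower Bounds

In this subsection $m\ge1$, $\sigma,R>0$, $\rho\ge3$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on the Sobolev spaces. The estimators in the first two theorems may use all the raw data.

**Theorem 1** (lower bound I). *For all fixed grids and every estimator,*
$$\sup_{\mathcal P_\theta}\mathbb E\,\mathcal E(\hat\beta)\gtrsim\lambda_*^{1+2\theta},\qquad\sup_{\mathcal P_\theta}\mathbb E\|\hat\beta-\beta_0\|_b^2\gtrsim\lambda_*^{2\theta}.$$

**Theorem 2** (lower bound II). *Let $-a\le\nu<b$. For all grids and every estimator,*
$$\sup_{\mathcal P_{\rm ell}}\mathbb E\|\hat\beta-\beta_0\|_\nu^2\gtrsim\mathcal R^{(b-\nu)/s},$$
*where $\mathcal R=\mathcal R_{\rm fix}$ for fixed grids and $\mathcal R=\mathcal R_{\rm ran}$ for random grids.*

On $\mathcal P_{\rm ell}$, the loss with $\nu=-a$ is equivalent to $\mathcal E$.

**Theorem 3** (limit of averaging). *Let $\bar\beta=M^{-1}\sum_j\hat\beta_j$, where $\hat\beta_j$ is any function of the data on machine $j$ and of all the grids. For fixed or random grids and $-a\le\nu<b$,*
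$$\sup_{\mathcal P_{\rm ell}}\mathbb E\|\bar\beta-\beta_0\|_\nu^2\gtrsim m^{-2(b-\nu)}\exp\big(-C_3\min\{m,\sqrt{\log M}\}\big)$$
*for a constant $C_3$.*

### 3.3 Upper Bounds

**Theorem 4** (upper bound I). *Let $\tau=0$ and $m\ge m_0$. With the parameters given in Section 5.1, Algorithm I satisfies*
$$\sup_{\mathcal P_\theta}\mathbb E\,\mathcal E(\hat\beta)\lesssim\lambda_*^{1+2\theta},\qquad\sup_{\mathcal P_\theta}\mathbb E\|\hat\beta-\beta_0\|_b^2\lesssim\lambda_*^{2\theta}.$$
*On a subclass where (3.1) holds with a smaller $p$, that value may be used in (1.1).*

**Theorem 5** (upper bound II). *Let $0\le\tau\le1$, $m\ge m_0$ and $-a\le\nu<b$. Put $\mathcal R=\mathcal R_{\rm fix}$ for the fixed version of Algorithm II and $\mathcal R=\mathcal R_{\rm ran}$ for the randomized version. With $D\asymp\mathcal R^{-1/(2s)}$,*
$$\sup_{\mathcal P_{\rm ell}}\mathbb E\|\hat\beta-\beta_0\|_\nu^2\lesssim\mathcal R^{(b-\nu)/s}.$$

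Neither theorem restricts $M$; even one curve per machine is allowed. Comparing the terms of the rates gives exact sampling requirements.

**Corollary 1.** *Let $\tau=0$ and $m\ge m_0$. The prediction rate for fully observed curves is attainable if and only if the conditions below hold, where $N_0=N^{1/(2a(1+2\theta+p))}$.*

| Class | Grids | Necessary and sufficient conditions |
|---|---|---|
| $\mathcal P_\theta$ | fixed | $m\gtrsim N_0^{1-p}$, $\;Mm\gtrsim N_0^{1+2\theta}$, $\;Mm^2\gtrsim N_0^{2+2\theta}$ |
| $\mathcal P_{\rm ell}$ | fixed | $m\gtrsim N^{1/(2s+1)}$, $\;Mm\gtrsim N^{s/(a(2s+1))}$ |
| $\mathcal P_{\rm ell}$ | random | $m\gtrsim N^{1/(2s+1)}$, $\;Mm\gtrsim N^{1/(2a+1)}$ |

## 4. Discussions and Comparisons

### 4.1 Discussions on the Assumptions

Take $d=1$ and $a=b=\alpha^*$. The kurtosis condition and the bound on $\mathbb E\|X\|_{\alpha^*}^2$ in [10] imply Assumption 2, as one sees by approximating measures with functions in $H^{-a}$. The operator $\mathcal T$ is unitarily equivalent to their $\mathcal T_{\alpha^*}$, and Assumption 3 is their source condition. So for $\theta\le1/2$, Theorem 4 needs no distributional assumption beyond theirs.

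Assumptions 2 and 4 together form a link condition of the type used in [5]. They hold for stationary Gaussian fields with spectral density of order $(1+|\xi|)^{-2ad}$, such as Matérn fields. They are preserved when the field is multiplied by a smooth positive function. They do not specify any eigenfunction.

### 4.2 Comparisons with Related Results

**A shared grid.** The theory for fully observed curves is developed in [3]. To recover the full-data rate, Liu and Shi require
$$m\ge N^{\frac{2+2\theta}{(2\alpha^*-1)(1+2\theta+p)}} .$$
For $\alpha^*=1$, $\theta=1/2$ and $p=1/4$, this reads $m\ge N^{4/3}$. A shared grid is the case $M=1$ of Corollary 1, which gives the threshold $m\asymp N^{4/9}$. With $M\asymp N^{1/3}$ different grids, $m\asymp N^{1/6}$ suffices, and no number of machines allows fewer points.

Wang, Zhao, Yu and Willett [15] also use a shared grid, and they expressly make no optimality claim in $m$. Sphabmixay [13] treats a noisy shared grid, with a matching lower bound when the grid is fine.

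**Independent grids.** Cai and Yuan [2] separated common from independent designs in mean estimation. For regression with independent noisy grids, Yan and Yao [16, 17] obtain
$$N^{-\frac{2s}{2s+1}}+(Nm)^{-\frac{2s}{2s+2a+1}} .$$
Cai and Li (2026), as described in [17], derive mini-max rates for discretely observed curves with known trigonometric eigenfunctions.

The displayed rate is the value of both $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm ran}$ at $M=N$ and $\tau\asymp1$. Our theorems show how many distinct grids it really needs. For bounded $m\ge m_0$ and fixed grids, the necessary and sufficient order is $N^{(s+a)/(a(2s+2a+1))}$, which is $N^{3/7}$ when $a=b=1$. We know of no earlier mini-max rate for this model that depends on the number of distinct grids.

**Techniques.** Several ingredients are classical.

- Lemma 1 is a form of the discrete characterization of smoothness spaces [9].
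- Bump-function lower bounds and quadrature with control variates go back to Bakhvalov [1].
- The multilevel allocation and the contrast between fixed and random nodes are inspired by parametric integration [8].
- Estimating second moments from overlapping subsets of variables is the principle of split questionnaires [12] and of learning from partially observed attributes [6].
- The use of the effective dimension follows [4].

### 4.3 Further Discussion

The lower bounds cover every choice of grids, whereas the upper bounds use grids designed with knowledge of the exponents. We do not determine the risk for an arbitrary prescribed family of grids, or for grids chosen sequentially.

Theorem 1 is sharp over the class defined by Assumption 2. A bound on $\mathbb E\|X\|_a^2$ defines a smaller class, which might allow faster rates. The cases $\theta>1/2$ and $m<m_0$, and random grids on $\mathcal P_\theta$, also remain open.

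## 5. Convergence Analysis

### 5.1 Deriving Upper Bounds

**Lemma 2.** *Under Assumption 2 the following hold.*

1. *If the orthonormal coordinates of a Hilbert-space-valued variable $V$ have the form $\langle X,\mu\rangle$, then $\mathbb E\|V\|^4\le\rho(\mathbb E\|V\|^2)^2$.*
2. *$\mathbb E\langle X-S_jX,f\rangle^2\lesssim D_j^{-2a}\|f\|_0^2$ and $\mathbb E\|X-S_jX\|_{-b}^2\lesssim D_j^{-2a}$.*
3. *A block of depth $i\ge1$ in Algorithm I satisfies $\mathbb E\|x_B\|_b^2\lesssim m^{-2a}2^{-(2a+1)id}$.*

*Proof.* For part 1, expand $\|V\|^4$ in coordinates and use Cauchy–Schwarz and the kurtosis bound.

For part 2, the functional $h\mapsto\langle h-S_jh,f\rangle$ is a finite measure. By Lemma 1 its $H^{-a}$ norm is $O(D_j^{-a}\|f\|_0)$, which gives the first claim. The second follows by summing over an orthonormal basis $(f_k)$ of $H^b$, because $\sum_k\|f_k\|_0^2<\infty$ when $b>1/2$.

For part 3, Lemma 1 gives
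$$\mathbb E\|x_B\|_b^2=\sum_k\mathbb E\Big\langle X,\sum_{\mu\in B}\langle f_k,e_\mu\rangle\mu\Big\rangle^2\lesssim\sum_{\mu\in B}\|e_\mu\|_{-b}^2\lesssim m\,D_{J+i}^{-2a-1}.\qquad\blacksquare$$

**Proof of Theorem 4.**

*Parameters.* Since $\|\mathcal T\|\lesssim1$, we can fix a constant $R_1$ with $\|\beta_0\|_b\le R_1$ throughout $\mathcal P_\theta$. For large constants $C_1,C_2$, put
$$\lambda_0=C_1\lambda_*,\qquad\lambda=C_2\lambda_0,\qquad k=\lambda_0^{-1/(2a)},\qquad l=k^{1+2\theta}.$$
Let $I,I'\ge0$ be minimal with $D_{J+I}\ge k$ and $D_{J+I'}\ge l$. Then $I\le I'$. If $I'\ge1$, we have
$$2^{(I+I')d}\lesssim\frac lm+\frac{kl}{m^2}.$$
The last two terms of (1.1) give
$$l\le C_1^{-(1+2\theta)/(2a)}Mm,\qquad kl\le C_1^{-(1+\theta)/a}Mm^2 .$$
Hence (2.2) holds when $C_1$ is large.

*Bias.* Write $x'=\mathcal KS_{J+I}X$ and $x''=\mathcal KS_{J+I'}X$. The expectations of $\hat g$ and $\hat{\mathcal T}$ are
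$$\bar g=\mathbb E[Yx'],\qquad\bar{\mathcal T}f=\mathbb E[(x'',f)\,x'] .$$
Let $\mathcal T_\lambda=\mathcal T+\lambda$ and $[f]^2=(\mathcal T_\lambda f,f)$. By Lemma 2, both $\mathbb E(x-x',f)^2$ and $\mathbb E(x-x'',f)^2$ are $O(\lambda_0\|f\|_b^2)$. For large $C_2$ they are at most $[f]^2/25$. Therefore
$$((\bar{\mathcal T}+\lambda)f,f)\ge\Big(1-\frac25-\frac1{25}\Big)[f]^2\ge\frac12[f]^2.\tag{5.1}$$

Only the fine resolution enters the residual at $\beta_0$:
$$|(\bar g-\bar{\mathcal T}\beta_0,f)|=\big|\mathbb E[(x',f)(x-x'',\beta_0)]\big|\lesssim l^{-a}[f]\le\lambda^{1/2+\theta}[f].\tag{5.2}$$
Since $t^{2\theta}\lambda^{1-2\theta}\le t+\lambda$ for $t\ge0$, the source condition gives
$$\lambda|(\beta_0,f)|\le R\lambda^{1/2+\theta}[f].\tag{5.3}$$

*Variance.* Define
$$\Theta=\|\mathcal T_\lambda^{-1/2}(\hat g-\bar g)\|_b+R_1\|\mathcal T_\lambda^{-1/2}(\hat{\mathcal T}-\bar{\mathcal T})\|_{HS}.$$
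By Lemma 2, (3.1) and the independence of $\epsilon$, the pair $(0,0)$ contributes to $\mathbb E\Theta^2$ at most a constant times
$$\frac1N\,\mathbb E\Big[\|\mathcal T_\lambda^{-1/2}x_0\|_b^2\,\big(Y^2+\|x_0\|_b^2\big)\Big]\lesssim\frac{\lambda^{-p}+\lambda^{-1}m^{-2a}}N .$$
Here we wrote $x_0=x-(x-x_0)$.

For any other pair, Lemma 2 bounds $\mathbb E[\|x_B\|_b^2\|x_{B'}\|_b^2]$ by a constant times $m^{-2a}2^{-(2a+1)(i+i')d}$. When $B'=0$, the same bound holds for $\mathbb E[\|x_B\|_b^2Y^2]$. These pairs use disjoint groups of machines, so their variances add. Their contribution is at most a constant times
$$\frac1\lambda\sum_{i,i'}2^{(i+i')d}\,\frac{m^{-2a}2^{-(2a+1)(i+i')d}}{nM_{ii'}}\lesssim\frac{m^{-2a}}{N\lambda}\sum_{i,i'}2^{(1/2-a)(i+i')d}\lesssim\frac{m^{-2a}}{N\lambda}.$$
The first two terms of (1.1) now give $\mathbb E\Theta^2\lesssim\lambda^{1+2\theta}$.

*Conclusion.* Let $\Delta=\hat\beta-\beta_0$. By (2.3) and $\|\beta_0\|_b\le R_1$,
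$$((\hat{\mathcal T}+\lambda)\hat\beta-\hat g,\Delta)=-(\lambda'-\lambda)(\hat\beta,\hat\beta-\beta_0)\le0 .$$
Hence $((\bar{\mathcal T}+\lambda)\hat\beta-\bar g,\Delta)\le\Theta[\Delta]$. Combining this with (5.1)–(5.3) yields
$$\tfrac12[\Delta]^2\le\Theta[\Delta]+(\bar g-\bar{\mathcal T}\beta_0,\Delta)-\lambda(\beta_0,\Delta)\lesssim(\Theta+\lambda^{1/2+\theta})[\Delta].$$
Thus $\mathbb E[\Delta]^2\lesssim\lambda^{1+2\theta}$. Both claims follow from $[\Delta]^2=\mathcal E(\hat\beta)+\lambda\|\Delta\|_b^2$. $\blacksquare$

**Proof of Theorem 5.** We have $1\lesssim\mathcal R^{-1/(2s)}\le Mm$. So there is a level with $D\asymp\mathcal R^{-1/(2s)}$ and $|\Lambda|\le Mm'$. Define $A:H^b\to\mathbb R^\Lambda$ by $Af=(\langle Cf,\mu\rangle)_{\mu\in\Lambda}$, and put $\Delta=\hat\beta-\beta_0$.

*Stability.* Lemma 1 gives $\|S_JC\Delta\|_a\lesssim|A\Delta|$ and $\|C\Delta-S_JC\Delta\|_0\lesssim D^{-a}\|\Delta\|_{-a}$. By ellipticity,
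$$\|\Delta\|_{-a}^2\lesssim\langle C\Delta,\Delta\rangle\lesssim\big(|A\Delta|+D^{-a}\|\Delta\|_0\big)\|\Delta\|_{-a}.$$
Apply (2.1) with $\nu=0$, Young's inequality and $\|\Delta\|_b\le2R$. The result is $\|\Delta\|_{-a}\lesssim|A\Delta|+D^{-s}$. The definition of $\hat\beta$ gives $|\hat A\Delta|\le2|\hat g-\hat A\beta_0|$, and therefore
$$\|\Delta\|_{-a}\lesssim D^{-s}+|\hat g-A\beta_0|+\|\hat A-A\|.\tag{5.4}$$

*Variance.* Condition on the grids. The variables $U_\mu$ and $W(y)$ use separate readings, so $\mathbb E\hat g=A\beta_0$ and $\mathbb E\hat A_\mu=\mathcal QC\mu$. Moreover, $\mathbb EW(y)^4\lesssim1$ and
$$(\mathbb EU_\mu^4)^{1/2}\lesssim w:=1+\tau^2D^{2a-1}\min\{1,D/m\}.$$
The measures $\pi_y$ with $y\in V_v$ have total variations summing to $O(1/r_2)$. By independence of the curves, both $\operatorname{Var}\hat g_\mu$ and $\mathbb E\|\hat A_\mu-\mathcal QC\mu\|_{-b}^2$ are $O(w/(r_2n))$. Since $r_2n\asymp N/(1+D/m)$, their sums over $\mu$ are at most a constant times
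$$\frac DN+\frac{D^2}{Nm}+\frac{\tau^2D^{2a+1}}{Nm}.\tag{5.5}$$

*Quadrature.* Let $\bar A$ be the conditional mean of $\hat A$. In the fixed version, for every $c\in\mathbb R^\Lambda$,
$$\Big\|(\mathcal Q-\mathrm{Id})\,C\sum c_\mu\mu\Big\|_{-b}\lesssim l^{-a}\Big\|C\sum c_\mu\mu\Big\|_a\lesssim l^{-a}|c| .$$
Hence $\|\bar A-A\|^2\lesssim l^{-2a}$.

In the randomized version, $\mathcal Qf-f$ is a sum of $l$ independent centered elements of $H^{-b}$. Thus
$$\mathbb E\|\mathcal Qf-f\|_{-b}^2\lesssim l^{-1}\|f-S_{J'}f\|_0^2\lesssim l^{-2a-1}\|f\|_a^2 .$$
Summing over $f=C\mu$ gives $\mathbb E\|\bar A-A\|^2\lesssim Dl^{-2a-1}$.

By (2.4) and the definition of $\mathcal R$, both (5.5) and the relevant quadrature bound are $O(D^{-2s})$. So (5.4) gives $\mathbb E\|\Delta\|_{-a}^2\lesssim\mathcal R$. The other norms follow from (2.1) and Jensen's inequality. $\blacksquare$

### 5.2 Establishing Lower Rates

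All models below are centered Gaussian, with $\epsilon\sim N(0,\sigma^2)$. Their covariances obey the bound in Assumption 2 with a uniform constant, so they have continuous versions. The letter $c$ denotes a sufficiently small positive constant. We use three tools.

**Assouad's lemma** [14]. Consider laws indexed by $\omega\in\{\pm1\}^D$. Suppose that flipping $\omega_i$ always gives Kullback–Leibler divergence at most $K_i$. Then every estimator has risk $\mathbb E|\hat\omega-\omega|^2$, averaged over $\omega$, at least $\frac12\sum_i(1-\sqrt{K_i/2})$.

**Bumps.** In a fixed cube, for each $l\ge1$, there are smooth nonnegative functions $\chi_1,\dots,\chi_l$ with disjoint supports and equal integrals such that
$$\int\chi_q\asymp l^{-a-1/2},\qquad\Big\|\sum c_q\chi_q\Big\|_a\le|c| .$$
Take translates of one bump with width of order $l^{-1/d}$ and height of order $l^{1/2-a}$, and interpolate between $L^2$ and $W^{L,2}$. By duality, $\sum_q\langle\chi_q,\mu\rangle^2\le\|\mu\|_{-a}^2$.

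**Wavelets.** Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$, and let $j(\psi)\ge0$ be the level of $\psi$. If the basis is regular enough, the squared norm of $f$ in $W^{\nu d,2}(\mathbb R^d)$ is equivalent to $\sum_\psi D_{j(\psi)}^{2\nu}\langle\psi,f\rangle^2$ for $|\nu|\le s$ [11]. With independent standard normal scores $\xi_\psi$, let
$$X^0=\sum_\psi D_{j(\psi)}^{-a}\,\xi_\psi\,\psi\quad\text{on }\Omega .$$
Its covariance $C_0$ satisfies $\langle C_0\mu,\mu\rangle\asymp\|\mu\|_{-a}^2$. For large $\kappa_0$, every Gaussian covariance between $C_0/2$ and $3C_0/2$ satisfies Assumptions 2 and 4.

Given $D\ge1$, choose wavelets $\psi_1,\dots,\psi_D$ of one level $j$, with $D_j\asymp D$ and disjoint supports in $(0,1/2)^d$. Put $\phi_i=D_j^{-a}\psi_i$ and $v_i=D_j^a\psi_i$. Then $C_0v_i=\phi_i$, the score $\xi_i$ of $\psi_i$ equals $\langle X^0,v_i\rangle$, and
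$$\Big\|\sum c_iv_i\Big\|_b\lesssim D^s|c|,\qquad\|f\|_\nu^2\gtrsim D^{2(a+\nu)}\sum_i\langle f,\phi_i\rangle^2.\tag{5.6}$$

The next lemma verifies the source condition.

**Lemma 3.** *Let $h\ne0$, and suppose $\mathbb E\langle X,f\rangle^2\ge\frac12\langle h,f\rangle^2$ for all $f\in H^b$. Then $\beta[h]:=\|h\|_{-b}^{2\theta-1}\mathcal Kh$ equals $\mathcal T^\theta g$ for some $g$ with $\|g\|_b\le2$. Moreover,*
$$\|\beta[h]\|_b=\|h\|_{-b}^{2\theta},\qquad\langle h,\beta[h]\rangle=\|h\|_{-b}^{1+2\theta}.$$

*Proof.* The identities are immediate, and they settle the case $\theta=0$. The hypothesis says that $2\mathcal T\succeq\mathcal Kh\otimes\mathcal Kh$. For $0<2\theta\le1$ the map $t\mapsto t^{2\theta}$ is operator monotone, so $(2\mathcal T)^{2\theta}\succeq\beta[h]\otimes\beta[h]$. Thus $|(\beta[h],f)|\le2\|\mathcal T^\theta f\|_b$ for all $f$, and the Riesz theorem supplies $g$. $\blacksquare$

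**Proof of Theorem 1.** We may assume $\tau=0$, and we treat the terms of (1.1) separately.

*Step 1: the first term.* This step is standard. Reveal the whole curves and take $X=X^0$. By (3.1), (5.6) and the min-max principle, the eigenpairs $(\lambda_i,f_i)$ of $\mathcal T$ satisfy $\lambda_i\asymp i^{-1/p}$. Let $D=\lceil N^{p/(1+2\theta+p)}\rceil$ and
$$\beta_\omega=cD^{-1/2}\sum_{D<i\le2D}\omega_i\lambda_i^\theta f_i .$$
Each flip has divergence $O(c^2ND^{-1-(1+2\theta)/p})=O(c^2)$. Assouad's lemma gives both bounds for the first term.

*Step 2: the second term.* Take $l$ bumps, where $l$ is a large constant multiple of $m$. Let $z^2$ be the top eigenvalue of the matrix $(\langle\chi_q,\mathcal K\chi_{q'}\rangle)$, and let $w$ be a unit eigenvector. The trace gives $z^2\lesssim l^{-2a}$. Testing $l^{-1/2}\sum_q\chi_q$ against the constant function gives $z^2\gtrsim l^{-2a}$.

Put $h=\sum_qw_q\chi_q$, so that $\|h\|_{-b}=z$. Then
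$$|w_q|=z^{-2}|\langle\chi_q,\mathcal Kh\rangle|\le\|\chi_q\|_{-b}/z\lesssim l^{-1/2}.$$
By the choice of $l$, the restriction $w_S$ to any set $S$ of at most $m$ indices satisfies $|w_S|^2\le1/2$.

Let $\lambda=(z^2/N)^{1/(2+2\theta)}$, which has the order of the second term. If $\lambda>z^2$, then $\lambda<N^{-1/(1+2\theta)}$ and Step 1 suffices. Otherwise put $\gamma=\lambda/z^2\le1$ and
$$X=\sum_q\zeta_q\chi_q,\qquad\zeta\sim N\big(0,\;\mathrm{Id}-(1-\gamma)ww^\top\big),\qquad\beta_\pm=\pm c\,\beta[\sqrt\gamma\,h].$$
Both models belong to $\mathcal P_\theta$ by Lemma 3, and $\langle X,\beta_\pm\rangle=\pm c\lambda^\theta z\,w^\top\zeta$. The squared distance between the slopes is $4c^2\lambda^{2\theta}$ in $H^b$ and $4c^2\lambda^{1+2\theta}$ in the prediction norm.

A grid reveals at most $\zeta_S$, for some $S$ with $|S|\le m$. This vector has covariance at least $\mathrm{Id}/2$, and its covariance with $w^\top\zeta$ is $\gamma w_S$. So $\mathbb E[w^\top\zeta\mid\zeta_S]$ has variance at most $\gamma^2$. The divergence between the two samples is therefore at most
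$$2Nc^2\lambda^{2\theta}z^2\gamma^2/\sigma^2=2c^2/\sigma^2 .$$
Assouad's lemma with $D=1$ completes this step.

*Step 3: the last two terms.* Set
$$k=\Big\lceil\min\big\{(Mm)^{\frac1{1+2\theta}},\,(Mm^2)^{\frac1{2+2\theta}}\big\}\Big\rceil,\qquad l=\lceil4k^{1+2\theta}\rceil .$$
Then $\lambda=k^{-2a}$ has the order of the sum of these two terms.

Parity will refer to the reflection $t_1\mapsto1-t_1$, which commutes with $\mathcal K$. The function $\beta_e=(R/4)\beta[1]$ is even and continuous, with positive integral. It is therefore bounded below by a positive constant on some cube in the interior of $\Omega\cap\{t_1<1/2\}$. In this cube take a system of $k$ bumps and a system of $l$ bumps. Extend the first to odd functions $\chi_i^-$ and the second to even functions $\chi_q^+$.

Call $(i,q)$ *seen* if a single grid meets the supports of both $\chi_i^-$ and $\chi_q^+$. The number of seen pairs is at most
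$$Mm\min\{m,k\}\le k^{2+2\theta}\le kl/4 .$$
Hence there is a set $P$ of at least $k/2$ indices $i$ for which $V_i=\{q:(i,q)\text{ is unseen}\}$ has at least $l/2$ elements.

Put $h=k^{-1/2}\sum_{i\in P}\chi_i^-$. Then $\|h\|_{-b}\asymp k^{-a}$: the upper bound comes from the $L^1$ norm, and the lower bound from testing against $1/2-t_1$. Define
$$\beta_o=c\,\beta[h],\qquad u_i=\langle\chi_i^-,\beta_o\rangle\quad(i\in P),\qquad y_q=\langle\chi_q^+,\beta_e\rangle .$$
We have $y_q\asymp l^{-a-1/2}$, $|u_i|\lesssim k^{-a-1/2}\|\beta_o\|_b$ and $|u|\ge\langle h,\beta_o\rangle$. The identities of Lemma 3 then give
$$\|\beta_o\|_b^2\asymp c^2\lambda^{2\theta},\qquad|u|^2\asymp c^2\lambda^{1+2\theta}\asymp c^2l^{-2a}.\tag{5.7}$$

For $i\in P$ and $q\in V_i$, let
$$F_{iq}=-u_iy_q\Big/\sum_{q'\in V_i}y_{q'}^2,$$
and let the other entries of $F$ vanish. Then $Fy=-u$ and $\|F\|_{HS}^2\lesssim|u|^2l^{2a}\lesssim c^2$. In particular $\|F\|\le1/2$.

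Let $\xi$ and $\zeta$ be jointly Gaussian vectors with identity covariances and $\mathbb E[\xi\zeta^\top]=F$. Let $\zeta_0$ be an independent standard normal variable. Consider the two models
$$X_\pm=\zeta_0+\sum_q\zeta_q\chi_q^+\pm\sum_{i\in P}\xi_i\chi_i^-,\qquad\beta_\pm=\beta_e\pm\beta_o .$$
The covariance of the coefficients lies between $\mathrm{Id}/2$ and $3\,\mathrm{Id}/2$. Lemma 3, applied to $1$ and to $h$, places both models in $\mathcal P_\theta$.

By parity, both models have the same response
$$Y=\zeta_0\langle1,\beta_e\rangle+y^\top\zeta+u^\top\xi+\epsilon,$$
and $\mathbb E[\xi Y]=Fy+u=0$. So $\mathbb E[X_\pm(t)Y]$ does not depend on the sign. Neither does $\mathbb E[X_\pm(t)X_\pm(t')]$ when $t$ and $t'$ belong to one grid, because $F$ vanishes on seen pairs. The two samples therefore have the same law.

In either model, $\mathcal E(\hat\beta)\ge\frac12\sum_{i\in P}\langle\chi_i^-,\hat\beta-\beta_\pm\rangle^2$. Both lower bounds now follow from (5.7). $\blacksquare$

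**Proof of Theorem 2.** By (5.6), it suffices to show that the worst-case value of
$$\mathbb E\sum_{i\le D}\langle\hat\beta-\beta_0,\phi_i\rangle^2\tag{5.8}$$
is at least of order $D^{-2s}$, for each choice of $D$ below.

*Step 1: the term $\mathcal R_0$.* Let $D=\lceil\mathcal R_0^{-1/(2s)}\rceil$ and $\delta=cD^{-s-1/2}$. Take $X=X^0$ and $\beta_\omega=\delta\sum_i\omega_iv_i$.

To bound the divergence for a flip of $\omega_i$, reveal all scores except $\xi_i$. A curve on the grid $\mathbf t$ then supplies only $\xi_i\phi_i(\mathbf t)+\tau Z$ and $\omega_i\delta\xi_i+\epsilon$. Conditioning on the first of these bounds the divergence for that curve by
$$\frac{2\delta^2}{\sigma^2}\cdot\frac{|\phi_i(\mathbf t)|^2}{\tau^2+|\phi_i(\mathbf t)|^2},\qquad\text{with }0/0:=0 .$$
The supports are disjoint and $\|\phi_i\|_\infty^2\lesssim D^{1-2a}$. Hence
$$\frac1D\sum_iK_i\lesssim\frac{N\delta^2}D\min\Big\{D,\;m,\;\frac{mD^{1-2a}}{\tau^2}\Big\}\lesssim c^2 .$$
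Assouad's lemma bounds the average of (5.8) over $\omega$ below by a constant times $D\delta^2$. The prior does not depend on the grids, so the bound also holds for random grids.

*Step 2: perturbing the covariance.* Take $l$ bumps in a closed cube inside $(1/2,1)^d$. Fix a smooth $\beta_*$ that is supported in $(1/2,1)^d$, equals a positive constant on the cube, and has $\|\beta_*\|_b\le R/2$. Then $\eta=\langle\chi_q,\beta_*\rangle\asymp l^{-a-1/2}$ does not depend on $q$.

For a $D\times l$ matrix $F$ with $\|F\|\le c$, put $u=\eta F\mathbf 1$ and
$$C_F=C_0+\sum_{i,q}F_{iq}(\phi_i\otimes\chi_q+\chi_q\otimes\phi_i),\qquad\beta_F=\beta_*-\sum_iu_iv_i .$$
The perturbation of the quadratic form is $O(c\|\mu\|_{-a}^2)$, so $C_0/2\preceq C_F\preceq3C_0/2$. By (5.6), the model belongs to $\mathcal P_{\rm ell}$ if $|u|\lesssim cD^{-s}$.

Since $\langle\beta_F,\phi_i\rangle=-u_i$ and $\langle\beta_F,\chi_q\rangle=\eta$, we obtain
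$$C_F\beta_F=C_0\beta_*-\sum_q(F^\top u)_q\chi_q,\qquad\langle C_F\beta_F,\beta_F\rangle=\langle C_0\beta_*,\beta_*\rangle-\eta\mathbf 1^\top F^\top u .$$
Call $(i,q)$ seen if one grid meets the supports of both $\phi_i$ and $\chi_q$. The law of the data depends on $F$ only through $F^\top u$ and the seen entries. At most $Mm\min\{m,D\}$ entries are seen.

*Step 3: fixed grids.* Choose
$$D=\Big\lceil\min\big\{(Mm)^{\frac as},\,(Mm^2)^{\frac a{s+a}}\big\}\Big\rceil,\qquad l=\lceil2D^{s/a}\rceil .$$
At most half of the $Dl$ entries are seen. Let $F$ equal $c(Dl)^{-1/2}$ on the unseen entries and zero elsewhere. Then $\|F\|\le c$, and
$$\tfrac12c\eta\sqrt l\le|u|\le c\eta\sqrt l,\qquad\eta\sqrt l\asymp D^{-s}.$$
The matrices $F$ and $-F$ give the same $F^\top u$, hence the same law of the data, but they give opposite vectors $u$. For one of them, (5.8) is at least $|u|^2$.

*Step 4: random grids.* Choose
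$$D=\Big\lceil\min\big\{(Mm)^{\frac{2a+1}{2s+1}},\,(Mm^2)^{\frac{2a+1}{2s+2a+2}}\big\}\Big\rceil,\qquad l=\big\lceil2D^{\frac{2s+1}{2a+1}}\big\rceil\ge D .$$
Again at most half of the entries are seen, and now $\eta\asymp D^{-s-1/2}$. Independently of the grids, draw a uniform injection $i\mapsto q(i)$ and independent uniform signs $\omega_i$. Let $F_{i,q(i)}=c\omega_i$, and let all other entries vanish.

Then $\|F\|=c$ and $u_i=c\eta\omega_i$, while $F^\top u$ does not depend on the signs. If $(i,q(i))$ is unseen, flipping $\omega_i$ leaves the law of the data unchanged. That coordinate then contributes at least $c^2\eta^2$ to the Bayes risk. The expected number of such coordinates is at least $D/2$. So the Bayes value of (5.8) is at least $c^2\eta^2D/2\asymp D^{-2s}$. $\blacksquare$

**Proof of Theorem 3.** Let $r\ge2$ and $D=\lceil rm(2M)^{1/r}\rceil$. Choose $r$ of the $D$ wavelets uniformly at random. The probability that some grid meets all their supports is at most $M(m/D)^r\le1/2$. Hence there is a fixed choice, labelled $1,\dots,r$, such that with probability at least $1/2$ every grid misses one of these supports. Condition on grids with this property.

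For $\omega\in\{\pm1\}^{r-1}$, let $B_\omega$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $\omega_i/4$. Its spectrum lies in $[1/2,3/2]$. Modify $X^0$ by giving $(\xi_1,\dots,\xi_r)$ the covariance $B_\omega$, and put
$$\beta_\omega=\sum_{i\le r}u_iv_i,\qquad u=\delta B_\omega^{-1}(1,0,\dots,0)^\top,\qquad\delta=cD^{-s}.$$
These models belong to $\mathcal P_{\rm ell}$, and $\mathbb E[X(t)Y]=\delta\phi_1(t)$ in all of them.

The matrices $B_\omega$ are conjugate under diagonal sign matrices. Thus $\mathbb EY^2=\sigma^2+\delta^2(B_\omega^{-1})_{11}$ and $\det B_\omega\in(0,1]$ do not depend on $\omega$. By Cramer's rule,
$$\langle\beta_\omega,\phi_r\rangle=u_r=\frac{\delta\,(-4)^{1-r}}{\det B_\omega}\prod_{i<r}\omega_i .$$

A machine that misses one of the supports has a data law that is free of at least one sign. The function $\omega\mapsto\mathbb E_\omega\langle\hat\beta_j,\phi_r\rangle$ is therefore orthogonal to $\prod_i\omega_i$ on the hypercube. These expectations exist unless the risk is infinite, because the summands of $\bar\beta$ are independent given the grids.

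The same orthogonality holds for $\bar\beta$. So the squared bias of $\langle\bar\beta,\phi_r\rangle$, averaged over $\omega$, is at least $16^{1-r}\delta^2$. By (5.6),
$$\sup_{\mathcal P_{\rm ell}}\mathbb E\|\bar\beta-\beta_0\|_\nu^2\gtrsim16^{-r}D^{-2(b-\nu)} .$$
Taking $r=2+\lceil\sqrt{\log M}\rceil$ gives the bound with $\sqrt{\log M}$. The argument also applies with $r=D=m+1$, since no grid meets $m+1$ disjoint supports. This gives the bound with $m$. $\blacksquare$

## Appendix A. Sobolev Inequalities

**Proof of (2.1).** The usual interpolation inequalities hold separately for nonnegative and for nonpositive orders. With $t=\min\{a,b\}$, they give
$$\|f\|_0^2\le\|f\|_{-t}\|f\|_t\lesssim\|f\|_{-a}^{t/a}\,\|f\|_0^{2-t/a-t/b}\,\|f\|_b^{t/b}.$$
This is (2.1) for $\nu=0$. For other $\nu$, interpolate between order $0$ and the relevant endpoint. $\blacksquare$

**Proof of Lemma 1.** Let $\varphi$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. Put $\varphi_{j,y}=\varphi(2^j(\cdot-y))$. Let $P_{j,y}f$ be the polynomial, of degree less than $L$ in each variable, that interpolates $f$ on a cube of $L^d$ adjacent points of $G_j$ containing $y$. Define
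$$S_jf=\sum_{y\in G_j}\varphi_{j,y}P_{j,y}f .$$
This gives the functions $\ell_{j,y}$, and $S_jf\to f$ uniformly for continuous $f$. At level $j_0$, take $e_{\delta_y}=\ell_{j_0,y}$.

For $j>j_0$ we have, on $\Omega$,
$$S_jf-S_{j-1}f=\sum_{y,y'}\varphi_{j,y}\,\varphi_{j-1,y'}\,(P_{j,y}-P_{j-1,y'})f .$$
Each nonzero term depends on the values of $f$ in a box of $O(1)$ points of $G_j$. If all $L$-th coordinate differences in this box vanish, those values come from a polynomial of degree less than $L$ in each variable, and the term is zero. The term is therefore a linear function of those differences.

After translation and scaling, only finitely many configurations occur. Collecting terms gives smooth functions $e_\mu$ on $\mathbb R^d$, supported within distance $O(2^{-j})$ of the support of $\mu$, with
$$\|\partial^\alpha e_\mu\|_\infty\lesssim D_j^{1/2-a}2^{j|\alpha|},\qquad|\alpha|\le L .$$
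This proves the expansion and part 1.

Let $g_j=\sum_{\mu\in\Lambda_j}c_\mu e_\mu$, and let a hat now denote the Fourier transform. Bounded overlap gives
$$D_j^{2a}\int(1+|2^{-j}\xi|)^{2L}|\hat g_j(\xi)|^2\,d\xi\lesssim\sum_{\mu\in\Lambda_j}c_\mu^2 .\tag{A.1}$$
Since $L>ad$, we have $\sum_jD_j^{-2a}(1+|2^{-j}\xi|)^{-2L}\lesssim(1+|\xi|)^{-2ad}$. Cauchy–Schwarz in $j$ then yields $\|\sum_jg_j\|_a\lesssim|c|$.

Next fix $a'\in(1/2,a)$. Parseval's identity for the lattice, together with Cauchy–Schwarz over aliased frequencies, gives
$$h^d\sum_{y\in h\mathbb Z^d}|g(y)|^2\lesssim\int(1+|h\xi|)^{2a'd}|\hat g(\xi)|^2\,d\xi .$$
Apply this with $h=2^{-j}$ to the $L$-th differences of a minimal-norm extension of $f$. For $j>j_0$,
$$\sum_{\mu\in\Lambda_j}\langle f,\mu\rangle^2\lesssim\int h^{-2ad}\min\big\{|h\xi|^{2L},\,|h\xi|^{2a'd}\big\}\,|\hat f(\xi)|^2\,d\xi .$$
Because $a'd<ad<L$, the weights sum over $j$ to $O(|\xi|^{2ad})$. Level $j_0$ is controlled by the Sobolev embedding. Thus
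$$\sum_\mu\langle f,\mu\rangle^2\lesssim\|f\|_a^2,$$
and duality completes part 2.

Finally, this bound and (A.1) give $\|S_if-S_{i-1}f\|_0\lesssim D_i^{-a}\|f\|_a$. Summing over $i>j$ proves part 3. $\blacksquare$
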